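# EXACT CONSTANTS FOR LEARNING AND FORCING IN THE CONTINUUM-ARMED BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandit problem with arms in $[0,1]$, Gaussian noise of known variance $\sigma^2$, and a Hölder mean reward with known exponent $\alpha\le1$ and constant $L$. Among schemes that, like Agrawal's, learn only from samples forced at preassigned times and arms, the minimax learning loss is $(V+o(1))\,n^{(2\alpha+1)/(3\alpha+1)}(\log n)^{\alpha/(3\alpha+1)}$. Here $V$ is the value of a convex design problem, and knowing the horizon does not lower it. For $\alpha=1$ the loss is asymptotic to $3(L^2\sigma^2n^3\log n/32)^{1/4}$, attained by a nonuniform design. For finding a good arm from a preassigned design, the exact constant equals Korostelev's constant $\kappa$ for uniform estimation. It becomes $2\kappa$ for Agrawal's design when the supremum over mean rewards is taken inside the probability, as in his statement. We also show that no sequential design lowers $\kappa$ for uniform estimation.

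**Key words.** bandit problems, continuous arms, certainty equivalence with forcing, learning loss, exact minimax constants

**AMS subject classifications.** 93E35, 62G20, 62L05, 62K05

## 1. Introduction

This paper asks how far the bounds of Agrawal [1] for the continuum-armed bandit problem can be improved. Agrawal estimates the mean reward from a progressive, nearly equispaced design, and plays the maximizer of the estimate between forced samples. He bounds the uniform estimation error, the error of the maximizer, and the learning loss, almost surely and in $L^p$, with particular attention to constants. His lower bound concerns only his own estimator.

Kleinberg [7] showed that schemes which learn from every play achieve the smaller loss $n^{(\alpha+1)/(2\alpha+1)}$, up to logarithms. Less is known about the limits of forcing. For Lipschitz rewards and two batches, Feng, Huang, and Wang [5] give a lower bound of order $n^{3/4}$, which has neither Agrawal's logarithm nor a sharp constant. Garivier, Kaufmann, and Lattimore [6] found exact constants for explore-then-commit rules with two arms. Work on noisy global optimization, such as [13], [14], concerns rates. Exact constants are known for uniform estimation from nonsequential data (Korostelev [8], Donoho [4]), for estimating the maximum value (Lepski [11]), and for testing (Lepski and Tsybakov [12]).

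We find the best constant in each of Agrawal's three bounds, within the classes of schemes listed below. The numbers are for $\alpha=L=\sigma=1$ and Gaussian noise.

| Quantity | From [1] | Best | Lower bound covers |
|---|---|---|---|
| Uniform estimation error | 1.040 | 1 | all sequential designs |
| Error of the chosen arm, $\sup_m$ inside the probability | 2.080 | 2 | Agrawal's design, any rule |
| Error of the chosen arm, fixed $m$ | 2.080 | 1 | all preassigned designs |
| Learning loss | 3.510 | 1.261 | all forcing schemes |

The entry 3.510 comes from optimizing the bound in the proof of [1, Thm. 5.1]. The constant in the first row is Korostelev's; our contribution there is the lower bound for sequential designs. To our knowledge the other three rows are new.

Two facts drive these results. First, a single mean reward cannot be least favorable at all sample sizes. For a suitable scheme, the *average* error over the sample sizes up to $N$ obeys the same bound as the last error, and this makes an unknown horizon free. Second, after smoothing by small Hölder perturbations, every event about the noise is insensitive to a peak added at a random place. This gives the factor 2.

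The kernel and the hidden peaks come from [8], [4], [12]. The potential argument is the usual one for exponential weights [3], which were combined with smoothed arms in [9]. Crossing a large shift by small steps was suggested by the $\ell_\infty$ lower bound in [2].

Section 2 formulates the problem. Section 3 treats learning, using limit laws proved in §4. Section 5 treats the learning loss.

## 2. The problem

Fix known constants $0<\alpha\le1$ and $L,\sigma>0$. Let $\Sigma$ be the class of $m:[0,1]\to\mathbb R$ with $|m(u)-m(v)|\le L|u-v|^\alpha$, with the uniform metric. Playing $U_n$ yields $Y_n=m(U_n)+W_n$. Given the past and $U_n=u$, the law of $W_n$ depends only on $u$. As in [1], for every $\varsigma>\sigma$ there is an $s_0>0$ such that
$$E[e^{sW_n}\mid U_n=u]\le e^{\varsigma^2s^2/2},\qquad |s|\le s_0,\ u\in[0,1].\tag{1}$$
Our upper bounds use only (1). **All lower bounds assume that the $W_n$ are i.i.d. $N(0,\sigma^2)$.** Schemes may randomize. With $m^*=\max m$, the learning loss is $L_n=\sum_{i\le n}(m^*-m(U_i))$.

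A design is *preassigned* if it is a deterministic list of arms. A *forcing scheme* plays deterministic arms at a deterministic set of forced times. Each of its other controls is a possibly randomized function of the earlier forced rewards. In lower bounds the scheme may depend on the horizon $n$, so explore-then-commit rules with deterministic exploration are included.

We say that $\limsup X_n\le c$ *a.s. and in $L^p$* if this holds almost surely for each $m\in\Sigma$, and $\limsup_n\sup_m\|X_n\|_p\le c$ for every $p\ge1$.

Put
$$r=\frac{\alpha}{2\alpha+1},\qquad \psi(t)=\Big(\frac{\log t}{t}\Big)^r,\qquad \kappa=\Big(\frac{(\alpha+1)\sigma^2L^{1/\alpha}}{2\alpha^2}\Big)^r.$$
The *peak of height $\varepsilon$* at $x$ is $\varphi_x(u)=(\varepsilon-L|u-x|^\alpha)_+$. Its half-width is $h=(\varepsilon/L)^{1/\alpha}$, and
$$\int\varphi_x^2=A\varepsilon^2h,\qquad \int\varphi_x=\frac{A\varepsilon h}{2r},\qquad A=\frac{4\alpha^2}{(\alpha+1)(2\alpha+1)}.\tag{2}$$
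If $\varepsilon=c\psi(t)$, then
$$tA\varepsilon^2h=\Big(\frac c\kappa\Big)^{1/r}\frac{2\sigma^2\log t}{2\alpha+1},\qquad \log\frac1h\sim\frac{\log t}{2\alpha+1}\quad(t\to\infty).\tag{3}$$

## 3. The learning scheme

Let $v_1,v_2,\dots$ be the binary van der Corput sequence used in [1]. Let $w$ be a positive continuous probability density on $[0,1]$ with distribution function $F$, and take the design $u_i=F^{-1}(v_i)$. We call the case $w\equiv1$ *Agrawal's design*.

An interval $I$ contains $n|I|+O(\log(n+1))$ of the points $v_1,\dots,v_n$, uniformly in $I$ [10, Chap. 2]. Integrating over level sets gives, for every unimodal $g$ with $0\le g\le1$,
$$\sum_{s<i\le t}g(u_i)=(t-s)\int gw+O(\log(t+1)).\tag{4}$$

The scheme acts at the *checkpoints* $t_k=\lceil\exp(k^{1/3})\rceil+k$. The block $B_k=\{t_k+1,\dots,t_{k+1}\}$ has size $b_k\sim t_k/(3\log^2t_k)$. Several searches, all reading the same data, nominate arms. Later observations select among them.

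*Searches.* There is one search for each large $j$ and each $y\in\{0,1/j,\dots,1\}$. Its parameters are
$$N=t_j,\quad \ell=\log N,\quad H=\frac{\ell}{2\alpha+1},\quad \varepsilon=\kappa w(y)^{-r}\psi(N),\quad \lambda=\frac{H}{rN\varepsilon}.\tag{5}$$
Let $\varphi_x$ and $h$ correspond to this $\varepsilon$. For a set $B$ of indices put
$$\hat m_B(x)=\frac{\sum_{i\in B}\varphi_x(u_i)Y_i}{\sum_{i\in B}\varphi_x(u_i)}.$$
Let $\Gamma$ be the set of multiples of $h/\ell$ in $[0,1]$, and let $\Gamma'=\{x\in\Gamma\cap[h,1-h]:|x-y|\le1/j\}$. Let $k_0$ be the first $k$ with $t_k\ge N/\ell$. At each time $t_k$, $k_0\le k<j$, the search draws $j$ independent points from
$$p_k(x)\propto\exp\Big(\lambda\sum_{k_0\le q<k}b_q\hat m_{B_q}(x)\Big),\qquad x\in\Gamma'.$$
It nominates all points of $\Gamma$ within $3h$ of a drawn point or of an endpoint of $[0,1]$.

*Selection.* Put $s_k=\lfloor t_k(1-(\log t_k)^{-r})\rfloor$. For each $x$ nominated by time $s_k$, average the $Y_i$ with $s_k<i\le t_k$ and $|u_i-x|\le t_k^{-1/(2\alpha+1)}$. For $t_k\le n<t_{k+1}$, let $U_n^*$ be a nominee with the largest average. Choose arbitrarily for the finitely many $n$ where this is undefined.

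**THEOREM 3.1.** (a) *For $w\equiv1$,*
$$\limsup_n\frac{m^*-m(U_n^*)}{\psi(n)}\le\kappa\quad\text{a.s. and in }L^p.$$
*For general $w$ this holds with $\kappa(\min w)^{-r}$ in place of $\kappa$.*

(b) *For Agrawal's design there are estimates $\hat m_n$, with maximizers $\hat U_n$, such that a.s. and in $L^p$*
$$\limsup_n\sup_{m\in\Sigma}\frac{\|\hat m_n-m\|_\infty}{\psi(n)}\le\kappa,\qquad \limsup_n\sup_{m\in\Sigma}\frac{m^*-m(\hat U_n)}{\psi(n)}\le2\kappa.$$

In (b), as in [1], the noise sequence is held fixed while $m$ varies.

Call random variables $R_j$ *small* if there is a $c>0$ such that $\sup_m\|R_j\|_p\le C_pj^{-c}$ for every $p$. Taking $p$ large shows that $R_j\to0$ a.s. It also shows that a maximum of $j^{O(1)}$ variables obeying common bounds of this kind is small.

*Proof.* (a) Fix $\delta\in(0,1)$. At $N=t_j$, the last term of the nonincreasing sequence in Theorem 4.2 is at most the average of that sequence. Hence
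$$m^*-m(U_N^*)\le(1-\delta)^{-1}\big(\kappa(\min w)^{-r}+o(1)+R_j\big)\psi(N)$$
with $R_j$ small. Use $t_{j+1}/t_j\to1$ and let $\delta\to0$.

(b) At $N=t_j$, estimate $m(x)$ by $\hat m_{\{1,\dots,N\}}(x)$ for $x\in\Gamma\cap[h,1-h]$. By Lemma 4.1 the bias is at most $(1-2r+o(1))\varepsilon$, and the noise term $\zeta(x)$ does not depend on $m$. Since $\log|\Gamma|\sim H$, that lemma and a union bound give
$$P\big(\lambda N\max_x|\zeta(x)|>(2+o(1))H+a\big)\le e^{-a},\qquad a>0.$$
Thus $\max|\zeta|\le(2r+o(1)+R_j)\varepsilon$ with $R_j$ small.

At each of the remaining $O(\ell)$ points $x\in\Gamma$, average the $Y_i$ with $i\le N$ and $|u_i-x|\le N^{-1/(2\alpha+1)}$. The bias and the $L^p$ norm of the noise are $O(N^{-r})=O(\varepsilon\ell^{-r})$.

Extend the estimate from the nearest point of $\Gamma$, at a cost $o(\varepsilon)$, and keep it until the next checkpoint. This proves the first bound. The second follows from $m^*-m(\hat U_n)\le2\|\hat m_n-m\|_\infty$. □

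The next three theorems give matching lower bounds.

**THEOREM 3.2.** *Let $\hat U_n$ be any estimate based on a preassigned design of $n$ points, and let $c<\kappa$. Then*
$$\sup_{m\in\Sigma}P_m\big(m^*-m(\hat U_n)>c\psi(n)\big)\to1.$$
*Moreover, for some fixed $m\in\Sigma$ the probability has upper limit 1. For that $m$, the event occurs infinitely often a.s. under a progressive scheme.*

*Proof.* Any subsequence has a further subsequence along which the empirical measures of the designs converge weakly to a probability measure $\mu$. Choose $z>1$ with $\kappa z^{-r}>c$. Since $\int\mu'\le1$, the set $G_z$ defined before Lemma 4.4 is nonempty. That lemma, applied to $m=0$, proves the first claim.

For the second claim, fix one such subsequence and let $\mathcal X$ be the set of $m\in\Sigma$ with a maximizer in $G_z$. Let $O_k$ be the set of $m\in\Sigma$ for which the probability exceeds $1-1/k$ for some $n\ge k$. It is open, because the law of the data is continuous in $m$ in total variation, and $m^*-m(u)$ is continuous in $m$ uniformly in $u$. By Lemma 4.4, $O_k\cap\mathcal X$ is dense in $\mathcal X$. Baire's theorem in the closure of $\mathcal X$ gives an $m$ in every $O_k$. □

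**THEOREM 3.3.** *For Agrawal's design, any estimates $\hat U_n$, and any $c<2\kappa$,*
$$P\Big(\sup_{m\in\Sigma}\big(m^*-m(\hat U_n)\big)>c\psi(n)\Big)\to1.$$

*Proof.* Our bounds are uniform over Borel rules, so we may condition on any randomization. The event is then analytic, hence measurable for the completed probability. We identify a function with its vector of values at $u_1,\dots,u_n$ when adding it to the noise.

*The functions.* Fix $0<\eta<1/4$. In this proof put $L'=(1-2\eta)L$ and $\varepsilon=(1-2\eta)\kappa\psi(n)$, and let
$$\varphi_x(u)=(\varepsilon-L'|u-x|^\alpha)_+,\qquad \beta_x(u)=(\varepsilon-\eta L|u-x|^\alpha)_+.$$
Let $h$ and $h'$ be their half-widths. Take $K=\lfloor1/(2h+2h')\rfloor$ consecutive open cells of length $2h+2h'$, with centers $c_j$. With $J=\lceil\eta^{-2/\alpha}\rceil$, write $\varphi_{j,l}=\varphi_{c_j+lh'/J}$ for $|l|\le J$. These functions vanish outside cell $j$. By (3) and (4), for large $n$,
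$$\sum_{i\le n}\varphi_{j,l}(u_i)^2\le2(1-\eta)\sigma^2\log K.\tag{6}$$
Let $\Xi$ be the set of sums $\sum\xi_{j,l}\varphi_{j,l}$ with $|\xi_{j,l}|\le\eta/(8J+4)$. Its members have Hölder constant at most $\eta L/2$ and uniform norm at most $\eta\varepsilon/4$.

*Smoothing.* Let $\mathcal E$ be any compact set of noise vectors for which $m^*-m(\hat U_n)<2(1-\eta)\varepsilon$ for all $m\in\Sigma$. Since $\eta$ is arbitrary, it suffices to show that $P(W\in\mathcal E)\to0$ uniformly in $\mathcal E$.

Draw $\xi\in\Xi$ with independent coefficients from the squared-cosine density on their range. Its Fisher information $\mathcal I$ is finite and depends only on $\eta$ and $\alpha$. Put
$$f(z)=P(z+\xi\in\mathcal E+\Xi).$$
Then $f=1$ on $\mathcal E$. The derivative $D_{j,l}f(z)$ in the direction $\varphi_{j,l}$ is the expectation of the indicator times the score of $\xi_{j,l}$. The scores are orthogonal, so Bessel's inequality gives $\sum_j(D_{j,l}f(z))^2\le\mathcal I$ for all $z$ and $l$.

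Let $j,j'$ be uniform on $\{1,\dots,K\}$, independent of each other and of $W$. By (6) and Lemma 4.3(a),
$$E|f(W\pm\varphi_{j,l})-f(W)|\le\int_0^1E|D_{j,l}f(W\pm t\varphi_{j,l})|\,dt\to0.$$
By Lemma 4.3(b), the left side still tends to 0 when $W$ is replaced by $W-\varphi_{j',0}$. Hence, for every $l$,
$$E|f(W-\varphi_{j',0}+\varphi_{j,l})-f(W)|\to0.\tag{7}$$

*One shifted value vanishes.* Fix $z$ and $j,j'$ with $|j-j'|\ge2$. Let $\beta=\max(\beta_{c_j},\beta_{c_{j'}})$, and let $U$ be the estimate computed from the data $\beta+z$. Exchanging $j$ and $j'$ if necessary, assume that $U$ is outside cell $j'$.

There is an $l$ with $\beta(U)-\varphi_{j,l}(U)\le\eta\varepsilon$. Indeed, if $|U-c_j|\le h'$ we take the nearest of the centers $c_j+lh'/J$, and otherwise $\beta(U)=0$. For any $\xi,\xi'\in\Xi$ put
$$m=\beta+\varphi_{j',0}-\varphi_{j,l}-\xi+\xi'.$$
The supports of the two peaks are at least $h'$ apart, and $L'h'^\alpha\ge2\varepsilon$. So their difference has Hölder constant $L'$, and $m\in\Sigma$.

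This $m$, with the noise $z-\varphi_{j',0}+\varphi_{j,l}+\xi-\xi'$, produces the data $\beta+z$. Also $m(c_{j'})-m(U)\ge2(1-\eta)\varepsilon$. That noise vector is therefore outside $\mathcal E$ for all $\xi,\xi'$, which means that $f(z-\varphi_{j',0}+\varphi_{j,l})=0$.

Consequently
$$P(W\in\mathcal E)\le Ef(W)\le\frac3K+2\sum_{|l|\le J}E|f(W-\varphi_{j',0}+\varphi_{j,l})-f(W)|,$$
which tends to 0 by (7). □

**THEOREM 3.4.** *For any sequential design, any estimates $\hat m_n$, and any $c<\kappa$,*
$$\sup_{m\in\Sigma}P_m\big(\|\hat m_n-m\|_\infty\ge c\psi(n)\big)\to1.$$

*Proof.* Use peaks of height $\varepsilon=c\psi(n)$, where we may take $c>0$. Fix $\eta\in(0,1)$ with $(1+\eta)^2(c/\kappa)^{1/r}<1-\eta$. Take $K=\lfloor1/(Mh)\rfloor$ disjoint cells of length $Mh$. In cell $j$ place peaks $\varphi_{j,1},\dots,\varphi_{j,J}$ at spacing $h/M$, with centers filling the part of the cell at distance at least $2^{1/\alpha}h$ from its ends. Then $J\ge M(M-2^{1+1/\alpha})$, and $\sum_l\varphi_{j,l}(u)^2\le(MA+1)\varepsilon^2$ by unimodality. For a large fixed $M$,
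$$J^{-1}\sum_l\varphi_{j,l}(u)^2\le(1+\eta)A\varepsilon^2/M\quad\text{for all }u.\tag{8}$$

Choose $m$ independently in the cells. It is zero with probability $1-p$, and otherwise uniform among the $\pm\varphi_{j,l}$. Supports in different cells are at least $2^{1/\alpha}h$ apart, so $m\in\Sigma$. The likelihood factorizes over cells, even for a sequential design. Hence the cells are independent given the data.

Let $q_j$ be the posterior probability that $m=0$ in cell $j$, and put
$$S_{j,l}=\sigma^{-2}\sum_{i\le n}\varphi_{j,l}(U_i)Y_i,\qquad Q_{j,l}=\sigma^{-2}\sum_{i\le n}\varphi_{j,l}(U_i)^2.$$
For each $l$, the estimate errs by at least $\varepsilon$ under one of $\pm\varphi_{j,l}$. So the posterior probability of such an error in cell $j$ is at least
$$q_j\frac p{2J}\exp(-|S_{j,l}|-Q_{j,l}/2).\tag{9}$$

At least $\eta K/2$ cells receive at most $(1+\eta)n/K$ samples. By (8) and (3), each of them has an $l$ with $Q_{j,l}\le2(1-\eta)\log K$.

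Call a cell exceptional if $m\ne0$ there, or if $q_j<p$, or if some $l$ has $Q_{j,l}\le2\log K$ and $|S_{j,l}|>(\log K)^{2/3}$. A cell is zero with $q_j<p$ with probability $E[q_j1\{q_j<p\}]\le p$. In a zero cell, $S_{j,l}$ coincides with a martingale with conditionally Gaussian increments and variation $Q_{j,l}$. The exponential martingale bound then shows that a cell is exceptional with probability at most $2p+o(1)$.

Thus, with probability at least $1-8p/\eta-o(1)$, there are at least $\eta K/4$ cells in which (9) exceeds $K^{-1+\eta/2}$. For such data the posterior probability of no error is at most $\exp(-\eta K^{\eta/2}/4)$. Let $n\to\infty$ and then $p\to0$. □

## 4. Limit laws for searches and hidden peaks

We first analyze the searches, in the notation (5). Write $m_h(x)=\int m\varphi_x/\int\varphi_x$.

**LEMMA 4.1.** *Let $B$ consist of $b\ge N/\ell^4$ consecutive indices in $\{1,\dots,N\}$. Let $x\in[h,1-h]$, with $|x-y|\le1/j$ unless $w\equiv1$. Then $|m_h(x)-m(x)|\le(1-2r)\varepsilon$ and*
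$$\hat m_B(x)=m_h(x)+o(\varepsilon)+\zeta_B(x),\qquad \log Ee^{\theta\lambda b\zeta_B(x)}\le(1+o(1))\,\theta^2\frac{Hb}N\quad(|\theta|\le1).$$
*Here $\zeta_B(x)$ is a weighted average of the $W_i$, $i\in B$. The $o(\cdot)$ terms are deterministic and uniform in $m,x,y,B$.*

*Proof.* On the support of $\varphi_x$ we have $|m(u)-m(x)|\le\varepsilon-\varphi_x(u)$, so (2) gives the first claim. By (4) and the continuity of $w$, uniformly over intervals $I$,
$$\sum_{i\in B,\,u_i\in I}\varphi_x(u_i)=bw(y)\Big(\int_I\varphi_x+o(\varepsilon h)\Big),\qquad \sum_{i\in B}\varphi_x(u_i)^2\sim bw(y)A\varepsilon^2h.$$
Let $\nu_i$ be the weights in $\hat m_B(x)$. The distribution function of $\sum\nu_i\delta_{u_i}$ is within $o(1)$ of that of the density $\varphi_x/\int\varphi_x$. The quantile coupling of these two laws has mean distance $o(h)$. By Jensen's inequality, their averages of $m$ differ by $o(h^\alpha)=o(\varepsilon)$.

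By (3), $Nw(y)A\varepsilon^2h=2\sigma^2H$. Therefore $\lambda b\nu_i=O(\lambda/h)=O(\varepsilon)\to0$, and
$$\frac{\sigma^2}2\lambda^2b^2\sum\nu_i^2\sim\frac{2r^2\sigma^2\lambda^2b}{w(y)Ah}=\frac{Hb}N.$$
Now apply (1) to $\zeta_B(x)=\sum\nu_iW_i$. □

**THEOREM 4.2.** *Fix $\delta\in(0,1)$, let $N=t_j$, and let $u^*$ maximize $m$. There is a nonincreasing random sequence $(e_i)_{\delta N<i\le N}$ such that $m^*-m(U_i^*)\le e_i$ and*
$$\frac1N\sum_{\delta N<i\le N}e_i\le\big(\kappa w(u^*)^{-r}+o(1)+R_j\big)\psi(N),$$
*where $R_j$ is small and the $o(1)$ is uniform in $m\in\Sigma$.*

*Proof. Selection.* By time $t_k$ only searches with index $O(k)$ have started, so there are $k^{O(1)}$ nominees. The noise used for selection at $t_k$ is independent of the list formed by time $s_k$.

By (4), the number of observations in each average is at least a constant times $t_k^{2r}(\log t_k)^{-r}$. By (1), its noise has $L^p$ norm at most $C_p\psi(t_k)(\log t_k)^{-r/2}$. Its bias is at most $Lt_k^{-r}$. So, simultaneously at all checkpoints in $[\delta N/2,N]$, the value of $m$ at the selected point is within $R_j'\psi(N)$ of the best value on the list, with $R_j'$ small.

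Consider the search $(j,y)$ with $y$ nearest to $u^*$, for which $\varepsilon\sim\kappa w(u^*)^{-r}\psi(N)$. If $u^*$ is within $2h$ of an endpoint, a point with $m^*-m=o(\varepsilon)$ is nominated at time $t_{k_0}=o(N)$, and we are done. Otherwise put $\gamma(x)=m^*-m_h(x)\ge0$. The point $x^*\in\Gamma'$ nearest to $u^*$ has $\gamma(x^*)\le(1-2r+o(1))\varepsilon$.

*The potential.* Sums and products below run over $k_0\le k<j$, where $N/\ell^4\le b_k\le N/\ell^2$. Let
$$\rho_k=\sum_xp_k(x)\exp\big(\lambda b_k(\hat m_{B_k}(x)-m^*)\big).$$
The product of the $\rho_k$ telescopes to $|\Gamma'|^{-1}\sum_x\exp(\lambda\sum_kb_k(\hat m_{B_k}(x)-m^*))$. Keeping only $x^*$ gives
$$\sum_k\log\rho_k\ge-(1+o(1))H-(1-2r+o(1))\lambda N\varepsilon-|T|,\tag{10}$$
where $T=\lambda\sum_kb_k\zeta_{B_k}(x^*)$. Lemma 4.1 with $\theta=\pm\ell^{-1/2}$ shows that $Ee^{|T|/\sqrt\ell}$ is bounded.

Let $\gamma_k$ be the least number with $p_k(\gamma\le\gamma_k)\ge1/\ell$, and put $\tilde\gamma_k=\min(\gamma_k,\ell^{3/4}\varepsilon)$. Since $\lambda b_k\tilde\gamma_k=O(\ell^{-1/4})$,
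$$\sum_xp_k(x)e^{-\lambda b_k\gamma(x)}\le1-(1-\ell^{-1})(1-e^{-\lambda b_k\tilde\gamma_k})\le e^{-(1-o(1))\lambda b_k\tilde\gamma_k}.$$
By Lemma 4.1, the mean $\bar\rho_k$ of $\rho_k$ given the past at time $t_k$ satisfies
$$\log\bar\rho_k\le(1+o(1))Hb_k/N-(1-o(1))\lambda b_k\tilde\gamma_k.\tag{11}$$
The product $\prod\rho_k/\bar\rho_k$ has mean 1. Hence $D=(\sum\log(\rho_k/\bar\rho_k))_+$ satisfies $P(D>a)\le e^{-a}$.

Put $X=(D+|T|)/\sqrt\ell$, so that $P(X>a)\le Ce^{-a/2}$. Combining (10), (11), and $2H=2r\lambda N\varepsilon$, we obtain
$$\sum_kb_k\tilde\gamma_k\le\big(1+o(1)+2X\ell^{-1/2}\big)N\varepsilon.\tag{12}$$

*The majorant.* Let $\Omega$ be the event that $X\le\ell^{9/8}$ and that, for every $k$, some point drawn at $t_k$ has $\gamma\le\gamma_k$. Since $j\sim\ell^3$,
$$P(\Omega^c)\le Ce^{-\ell^{9/8}/2}+je^{-j/\ell},$$
which decays faster than every power of $N$. On $\Omega^c$ take $e_i=L$. This contributes a small term to $R_j$.

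On $\Omega$ put $\bar e(t)=\min\{\gamma_k:k_0\le k<j,\ t_k\le t\}$. Because $m_h(x)$ is an average of $m$ over $[x-h,x+h]$, some point nominated by time $t$ has $m^*-m\le\bar e(t)+o(\varepsilon)$.

The integral of $\min(\bar e,\ell^{3/4}\varepsilon)$ over $[t_{k_0},N]$ is at most the left side of (12), which is $O(\ell^{5/8}N\varepsilon)$. Since $\bar e$ is nonincreasing, this forces $\bar e(\delta N/2)\le\ell^{3/4}\varepsilon$ for large $j$. So (12) also bounds $\int_{\delta N/2}^N\bar e$.

For $\delta N<i\le N$, the list used for $U_i^*$ includes all nominations up to time $i-\chi N$, where $\chi=O(\ell^{-r})$ does not depend on $i$. We may therefore take $e_i=\bar e(i-\chi N)+o(\varepsilon)+R_j'\psi(N)$. Finally, $\sum_i\bar e(i-\chi N)\le\int_{\delta N/2}^N\bar e$ for large $j$. □

The remaining two lemmas serve the lower bounds. The first uses the standard truncation of likelihood ratios.

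**LEMMA 4.3.** *Let $W$ have i.i.d. $N(0,\sigma^2)$ coordinates. Let $\varphi_1,\dots,\varphi_K$ be vectors with disjoint supports and $|\varphi_j|^2\le2(1-\eta)\sigma^2\log K$. Let $j$ be uniform and independent of $W$. As $K\to\infty$ with $\eta>0$ fixed, uniformly in everything else:*

(a) *$E|d_j(W+\varphi_j)|\to0$ for measurable functions satisfying $\sum_jd_j^2\le1$;*

(b) *the total variation distance between the laws of $W+\varphi_j$ and $W$ tends to 0.*

*Proof.* For fixed $j$, let $\Lambda_j$ be the density of the law of $W+\varphi_j$ with respect to that of $W$. Put $T=K^{1-\eta/2}$. The variable $\log\Lambda_j(W+\varphi_j)$ has mean at most $(1-\eta)\log K$ and variance at most $2\log K$. So $\pi:=\max_jP(\Lambda_j(W+\varphi_j)>T)\to0$.

Under the law of $W$, the $\Lambda_j$ are independent and $E[\Lambda_j^21\{\Lambda_j\le T\}]\le T$. The quantity in (a) is $K^{-1}E\sum_j|d_j|\Lambda_j$, which is at most $\pi+\sqrt{T/K}$ by the Cauchy–Schwarz inequality. For (b), truncation and independence give $E|K^{-1}\sum_j\Lambda_j-1|\le2\pi+\sqrt{T/K}$. □

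For a finite measure $\mu$ on $[0,1]$, let $\mu'$ be its symmetric derivative. It exists a.e. and is the density of the absolutely continuous part. Let $G_z$ consist of those points of $\{x\in(0,1):\mu'(x)<z\}$ that are Lebesgue density points of this set. Only a null set is removed, so $G_z$ has density 1 at each of its points.

**LEMMA 4.4.** *Consider preassigned designs whose counting measures, divided by numbers $N_n\to\infty$, converge weakly to $\mu$. Let $m\in\Sigma$ have a maximizer $x_0\in G_z$, and let $\delta>0$. For large $n$ there are $m_1,\dots,m_K\in\Sigma$, each within $\delta$ of $m$ and with a maximizer in $G_z$, such that*
$$\frac1K\sum_jP_{m_j}\big(m_j^*-m_j(U)<\kappa\psi(zN_n)\big)\to0,$$
*uniformly over estimates $U$ based on the $n$th design.*

*Proof.* Use peaks of height $\varepsilon=\kappa\psi(zN_n)$. Choose $\mu'(x_0)<z'<z''<z$. Take a closed interval $I$ centered at $x_0$, so short that $m\ge m^*-\delta/2$ on $I$ and
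$$\mu(I)<z'|I|,\qquad |I\setminus G_z|<\tfrac12(1-z'/z'')|I|.$$
For large $n$, the interval contains at most $z'N_n|I|$ design points.

Let $Q(x)=\sum_i\varphi_x(u_i)^2$. Its integral over the $x$ with $[x-h,x+h]\subset I$ is at most $z'N_n|I|A\varepsilon^2h$. By Markov's inequality, those $x$ that also lie in $G_z$ and satisfy $Q(x)\le z''N_nA\varepsilon^2h$ form a set of measure bounded away from zero. Choose a maximal $2h$-separated subset $x_1,\dots,x_K$ of it. Then $K\asymp1/h$, and by (3) the peaks $\varphi_{x_j}$ satisfy the hypothesis of Lemma 4.3.

Put $m_j=\min(m,\,m^*-\delta+\varphi_{x_j})\in\Sigma$. Once $\varepsilon\le\delta/2$, this equals $\min(m,m^*-\delta)+\varphi_{x_j}$. Its maximizer is $x_j$, and $m_j^*-m_j(U)<\varepsilon$ only if $|U-x_j|<h$. These events are disjoint for different $j$. Condition on any randomization and apply Lemma 4.3(a) to their indicators. □

## 5. The adaptive control scheme

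Put
$$a_n=n^{\frac{2\alpha+1}{3\alpha+1}}(\log n)^{\frac{\alpha}{3\alpha+1}},\qquad \bar\kappa=\kappa(1+r)^{-r}.$$
The bound in [1, Cor. 5.2] has order $a_n$. For each $z>0$,
$$n\kappa\psi(za_n)\sim\bar\kappa z^{-r}a_n.\tag{13}$$
For positive continuous functions $\omega$ on $[0,1]$, define
$$J_\omega(x)=L\int_0^1|u-x|^\alpha\omega(u)\,du+\bar\kappa\,\omega(x)^{-r},\qquad V=\inf_\omega\max_xJ_\omega(x).\tag{14}$$
The two terms are the costs of forcing and of choosing wrongly when the best arm is $x$. If $\int\omega=M$, then $\max J_\omega\ge\max(LM/2,\bar\kappa M^{-r})$. Hence $0<V<\infty$.

Given $\omega$ with $\int\omega=M$, use the learning scheme of §3 with $w=\omega/M$ and the schedule of [1]. That is, force $u_i$ and then play $U_i^*$ for $\tau_i$ steps, where
$$\tau_1=\tau_2=0,\qquad \tau_i=\lfloor b/\psi(i)\rfloor\quad(i\ge3),\qquad b=(1+r)^{1-r}M^{-1-r}.$$
This scheme does not use the horizon.

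**THEOREM 5.1.** *For this scheme, $\limsup L_n/a_n\le\max_xJ_\omega(x)$ a.s. and in $L^p$.*

*Proof.* Let $N$ be the first checkpoint not below the number of forced steps up to time $n$. Then
$$n\sim\sum_{i\le N}\tau_i\sim\frac{bN}{(1+r)\psi(N)},$$
so $N\sim Ma_n$. Let $u^*$ maximize $m$. By (4), the forced steps lose at most
$$\sum_{i\le N}L|u_i-u^*|^\alpha=\Big(L\int|u-u^*|^\alpha\omega(u)\,du+o(1)\Big)a_n.$$

Fix $\delta\in(0,1)$. The unforced steps with $i\le\delta N$ lose at most $b\sum_{3\le i\le\delta N}(m^*-m(U_i^*))/\psi(i)$. By Theorem 3.1(a), this quantity divided by $a_n$ has upper limit at most $C\delta$, a.s. and in $L^p$, with $C$ independent of $\delta$.

For the other unforced steps, $\tau_i$ is nondecreasing and the $e_i$ of Theorem 4.2 are nonincreasing. Chebyshev's sum inequality gives
$$\sum_{\delta N<i\le N}\tau_ie_i\le\frac{\sum_{i\le N}\tau_i}{(1-\delta)N}\sum_{\delta N<i\le N}e_i\le\frac{1+o(1)}{1-\delta}\big(\kappa w(u^*)^{-r}+o(1)+R_j\big)n\psi(N).$$
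By (13), $\kappa w(u^*)^{-r}n\psi(N)\sim\bar\kappa\,\omega(u^*)^{-r}a_n$. Add the three parts and let $\delta\to0$. □

*Remark.* Summing the sharp bound for each $U_i^*$ separately, as in [1, Thm. 5.1], would multiply the second term of (14) by $1+r$. Theorem 4.2 removes this factor.

**THEOREM 5.2.** *For any forcing schemes, which may depend on $n$, and any $c<V$,*
$$\sup_{m\in\Sigma}P_m(L_n>ca_n)\to1.$$
*Moreover, for some fixed $m\in\Sigma$ the probability has upper limit 1. If the scheme does not depend on $n$, then for that $m$ we have $L_n>ca_n$ infinitely often a.s.*

*Proof.* Let $\mu_n$ be the counting measure of the arms forced up to time $n$, divided by $a_n$. Suppose first that its mass tends to infinity along a subsequence. The forced losses under $-Lu^\alpha$ and $-L(1-u)^\alpha$ add up to at least $La_n\mu_n([0,1])$, which proves the claims along that subsequence. It remains to treat subsequences along which $\mu_n$ converges weakly to a finite measure $\mu$.

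Put $\Phi(x)=L\int|u-x|^\alpha\,d\mu(u)$. We claim that there are $z>0$ and $x_0\in G_z$ with
$$\Phi(x_0)+\bar\kappa z^{-r}>c.\tag{15}$$
Almost every $x$ belongs to $G_z$ for all rational $z>\mu'(x)$. So if the claim fails, then $\Phi+\bar\kappa(\mu')^{-r}\le c$ a.e., and $\Phi\le c$ everywhere by continuity. For $c<c'<V$, the function $\omega=(\bar\kappa/(c'-\Phi))^{1/r}$ is then positive, continuous, and at most $\mu'$ a.e. Hence $J_\omega\le\Phi+(c'-\Phi)<V$, which contradicts (14).

Let $\mathcal X$ be the set of $m\in\Sigma$ that have a maximizer in $G_z$ and satisfy
$$\int(m^*-m)\,d\mu+\bar\kappa z^{-r}>c.$$
By (15) it contains $-L|u-x_0|^\alpha$. Given $m\in\mathcal X$, apply Lemma 4.4 with $N_n=a_n$. For small $\delta$, all the $m_j$ lie in $\mathcal X$. Under each of them the forced steps lose at least
$$\Big(\int(m^*-m)\,d\mu-2\delta\mu([0,1])-o(1)\Big)a_n.$$

Each of the $n-O(a_n)$ unforced controls is an estimate based on the forced design. By Lemma 4.4, for some $j$ the expected fraction of them that lose less than $\kappa\psi(za_n)$ tends to 0. By (13) and Markov's inequality, their total loss is at least $(\bar\kappa z^{-r}-o(1))a_n$ with probability tending to 1.

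Thus, for every sufficiently small $\delta$, there are members of $\mathcal X$ within $\delta$ of $m$ for which $P(L_n>ca_n)\to1$ along the subsequence. This proves the first claim. The second follows from Baire's theorem in the closure of $\mathcal X$, exactly as in Theorem 3.2. □

**COROLLARY 5.3.** *For Gaussian noise, the minimax expected learning loss of forcing schemes is $(V+o(1))a_n$. Schemes that do not use the horizon come arbitrarily close to the constant $V$. For $\alpha=1$,*
$$V=(81/32)^{1/4}\sqrt{L\sigma},\tag{16}$$
*and this constant is attained with the design density $w(u)\propto(1+2u(1-u))^{-3/2}$.*

*Proof.* Combine Theorems 5.1 and 5.2. The case $\alpha=1$ of (14) is solved in the appendix. □

*Remark.* For $\alpha=1$, restricting (14) to constant $\omega$ gives $(32/9)^{1/4}\sqrt{L\sigma}\approx1.373\sqrt{L\sigma}$, against $1.261\sqrt{L\sigma}$ in (16). A constant $\omega$ is not optimal for any $\alpha$. Its $J_\omega$ is largest only at the endpoints, and lowering $\omega$ slightly near $1/2$ lowers that maximum.

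## 6. Concluding remarks

Agrawal's rate for the learning loss, including the power of the logarithm, is the best that a forcing scheme can guarantee, even for a fixed mean reward. The faster rate of [7] therefore requires learning from adaptively chosen arms. The factor 2 in his bound for the chosen arm is necessary for his design under his criterion, but disappears when $m$ is fixed before the noise.

We have not found the best design under the criterion of Theorem 3.3, or a closed form for $V$ when $\alpha<1$.

## Appendix: Proof of (16)

Let $\alpha=1$, so that $r=1/3$ and $\bar\kappa=(3L\sigma^2/4)^{1/3}$. Translate the arms to $[-1/2,1/2]$, and put
$$q(x)=3-4x^2,\qquad \theta=(6\bar\kappa/L)^{3/4},\qquad \omega_0=\theta q^{-3/2}.$$
Then
$$J_{\omega_0}(x)=L\theta\Big(\int|u-x|\,q(u)^{-3/2}du+\frac{q(x)^{1/2}}6\Big).$$
Since $(q^{1/2})''=-12q^{-3/2}$, this even function has second derivative zero and is constant. Evaluating it at $x=1/2$, with $\int q^{-3/2}=1/(3\sqrt2)$, gives
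$$J_{\omega_0}\equiv\frac{L\theta}{2\sqrt2}=(81/32)^{1/4}\sqrt{L\sigma}.$$

To prove optimality, let $g=6q^{-1/2}-q^{1/2}>0$ and $\pi=18g/q^2$. Direct calculation gives $g''=2\pi$ and $g(1/2)=g'(1/2)/2$. Hence $g(u)=\int|u-x|\pi(x)\,dx$: both sides are even, have the same second derivative, and agree at $1/2$. For any $\omega$, therefore,
$$\int J_\omega\pi=\int g\,\big(L\omega+18\bar\kappa q^{-2}\omega^{-1/3}\big).$$
The integrand on the right is minimized pointwise by $\omega=\omega_0$. So
$$\max J_\omega\ge\frac{\int J_\omega\pi}{\int\pi}\ge\frac{\int J_{\omega_0}\pi}{\int\pi}=\max J_{\omega_0}.$$
Finally, $q(u-1/2)=2(1+2u(1-u))$, which gives the stated density. □

## REFERENCES

[1] R. Agrawal, *The continuum-armed bandit problem*, SIAM J. Control Optim., 33 (1995), pp. 1926–1951.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, *An information statistics approach to data stream and communication complexity*, J. Comput. System Sci., 68 (2004), pp. 702–732.

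[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[4] D. L. Donoho, *Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery*, Probab. Theory Related Fields, 99 (1994), pp. 145–170.

[5] Y. Feng, Z. Huang, and T. Wang, *Lipschitz bandits with batched feedback*, in Advances in Neural Information Processing Systems 35, 2022.

[6] A. Garivier, E. Kaufmann, and T. Lattimore, *On explore-then-commit strategies*, in Advances in Neural Information Processing Systems 29, 2016.

[7] R. Kleinberg, *Nearly tight bounds for the continuum-armed bandit problem*, in Advances in Neural Information Processing Systems 17, 2004, pp. 697–704.

[8] A. P. Korostelev, *An asymptotically minimax regression estimator in the uniform norm up to exact constant*, Theory Probab. Appl., 38 (1993), pp. 737–743.

[9] A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang, *Contextual bandits with continuous actions: Smoothing, zooming, and adapting*, arXiv:1902.01520, 2019.

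[10] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.

[11] O. V. Lepski, *Estimation of the maximum of a nonparametric signal to within a constant*, Theory Probab. Appl., 38 (1993).

[12] O. V. Lepski and A. B. Tsybakov, *Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point*, Probab. Theory Related Fields, 117 (2000), pp. 17–48.

[13] T. Paquier, A. B. Tsybakov, F. Portier, and M. M. Kalan, *Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives*, arXiv:2609.18678, 2026.

[14] Y. Wang, S. Balakrishnan, and A. Singh, *Optimization of smooth functions with noisy observations: Local minimax rates*, arXiv:1803.08586, 2018.
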